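# Likelihood ratios for functional independent component models: Kakutani's theorem without a common basis, moments or smoothness

Claude

*Autonomous unpublished manuscript*

**Summary.** We determine when the laws of two random functions with independent components are mutually singular, so that a single curve tells them apart. The two models may mix infinitely many sources along different functions. We assume that the sources have densities and are recovered by a complete system of continuous linear functionals. In one of the two models, each source must be normal or have its density in a fixed $L^1$-compact set of non-normal densities. Identically distributed sources with an arbitrary density qualify, and no moment or smoothness condition is imposed. For positive densities, the laws are equivalent exactly when the sources can be matched with square-summable cross-talk and a random series of univariate Hellinger distances converges almost surely. Otherwise they are singular. In the equivalent case, the likelihood ratio is the limit of the classical one. For densities that may vanish, we obtain the Lebesgue decomposition. Heavy tails and rough densities make the Hilbert–Schmidt condition of the Gaussian theory insufficient, and for a power-type class of symmetric sources we find the mixed norm that replaces it.

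*Keywords:* Ambiguity function, Feldman–Hájek theorem, Functional ICA, Heavy tails, Hellinger distance, Perfect classification

## 1. Introduction

Independent component analysis (ICA) represents an observation as a linear mixture of independent sources. Li, Van Bever, Oja, Sabolová and Critchley (2015) formulated the model for random functions. To make fourth-order blind identification work, they let the demixing operator act on finitely many principal components and required a finite fourth moment.

Without these restrictions, even the existence of a likelihood is in question. For random vectors, the likelihood is a determinant times a product of source densities, and efficient methods are built on it (Chen and Bickel, 2006). A function space has no Lebesgue measure, so one model can have a density only with respect to another. The alternative, mutual singularity, is the mechanism behind perfect classification of functional data (Delaigle and Hall, 2012; Berrendero et al., 2018).

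In this paper, we decide between these possibilities without moment or smoothness conditions. The assumptions are those of Definition 2.1 and, for one model only, the compactness in Condition 2.2.

The answer is classical in several special cases. Kakutani (1948) treats models with the same mixing functions, and Feldman (1958) and Hájek (1958) treat Gaussian laws. Shepp (1965) showed how Fisher information governs translations of a product measure, and Steele (1986) extended this to rigid motions of independent blocks. Closest to our problem, Shimomura (1977) studied linear transformations of $\ell^2$-continuous and $\ell^2$-quasi-invariant measures. For identically distributed sources, those two properties require finite variance and finite Fisher information. In functional data analysis, Dai et al. (2017) consider independent scores in an eigenbasis common to both populations, while Vidal et al. (2025) connect functional ICA with the Gaussian dichotomy.

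Two obstacles separate these results from ours. First, every source of one model may depend on all the sources of the other. The martingale criterion of Kabanov et al. (1977) is explicit for triangular dependence, and the anticipating theory of Ramer (1974) relies on Gaussian calculus. We replace the filtration by an average over all ways of exchanging finitely many sources between the models. Second, there may be no covariance operator with which to compare the two systems of mixing functions. We use the ambiguity function of the square root of a density, which always exists.

Section 2 sets up the models and Section 3 states the main theorem. Sections 4 and 5 deal with the two obstacles in turn. Section 6 makes the criterion explicit for heavy tails and rough densities, and Section 7 discusses its scope. The Appendix contains the proofs.

## 2. Functional independent component models and their matchings

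Let $\mathscr H$ be an infinite-dimensional separable real Hilbert space.

**Definition 2.1** *A random element $X$ of $\mathscr H$ follows a functional independent component model if*
$$X=m+\sum_{i\ge1}Z_ia_i\quad\text{almost surely},$$
*where $m,a_i\in\mathscr H$, the sources $Z_i$ are independent with Lebesgue densities $p_i$, and there are $g_i\in\mathscr H$ with dense linear span such that $\langle g_i,a_k\rangle=\delta_{ik}$.*

This covers the model of Li et al. (2015, Definition 3.1) when their operator $\Gamma$ is injective and the sources have densities: take $g_i=\Gamma^*f_i$ and $a_i=\operatorname{cov}(X,Z_i)/\operatorname{var}(Z_i)$.

Let $X'=m'+\sum_jW_jb_j$ follow a second such model, with densities $q_j$ and demixing functions $h_j$. Write $\mu,\nu$ for the laws of $X,X'$, and put
$$x_i(f)=\langle g_i,f-m\rangle,\quad y_j(f)=\langle h_j,f-m'\rangle,\quad T_{ji}=\langle h_j,a_i\rangle,\quad U_{ij}=\langle g_i,b_j\rangle .$$
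Each of the sequences $(x_i)$ and $(y_j)$ generates the Borel $\sigma$-field. Demixing $X$ as though it came from the second model gives
$$Y_j=y_j(X)=y_j(m)+\sum_iT_{ji}Z_i .$$

**Condition 2.2** *Each $p_i$ is either the standard normal density or a member of $\mathscr K$, a fixed compact set of densities in $L^1(\mathbb R)$ that contains no normal density.*

Any finite set of non-normal densities can serve as $\mathscr K$. Nothing is assumed about the $q_j$.

Some changes of representation leave both laws unchanged. We may relabel the $W_j$ and multiply them by nonzero constants. We may also apply one orthogonal operator to the normal sources of $X$ and to their mixing functions. This is legitimate because $\sum\|a_i\|^2<\infty$ under Condition 2.2 (Lemma A.1).

**Definition 2.3** *A matching is a choice of such changes after which $T_{ii}=1$ for all $i$ and $\sum_{i\ne k}T_{ik}^2<\infty$.*

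Once a matching is fixed, all symbols refer to the new representation. We call $M=T-I$ the cross-talk matrix and set
$$V_i=Y_i-Z_i=y_i(m)+\sum_{k\neq i}M_{ik}Z_k .$$
Thus $V_i$ is independent of $Z_i$.

The Hellinger distance is defined by $d^2(p,q)=\int(\sqrt p-\sqrt q)^2$, and $q^v$ denotes $q(\cdot+v)$. For matrices, $\|\cdot\|$ is the Hilbert–Schmidt norm and $T_S$ is the principal submatrix indexed by $S$. We write $[n]=\{1,\dots,n\}$, and call a sequence of finite sets $S_n$ *remote* if $\min S_n\to\infty$.

## 3. Singularity criterion and likelihood ratio

For a given matching, define
$$K=\sum_{i\ge1}d^2\big(p_i,q_i^{V_i}\big).\tag{1}$$
Also let $D=\{f\in\mathscr H:q_j(y_j(f))>0\text{ for all }j\}$, so that $\nu(D)=1$.

**Theorem 3.1** *Let $X$ and $X'$ be as in Definition 2.1, and let $X$ satisfy Condition 2.2.*

*(a) If no matching exists, then $\mu\perp\nu$.*

*(b) If $P(K=\infty)>0$ for some matching, then $\mu\perp\nu$.*

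*(c) If $K<\infty$ almost surely for some matching, then the absolutely continuous part of $\mu$ with respect to $\nu$ is its restriction to $D$.*

*(d) If, in case (c), all $p_i$ and $q_j$ are positive almost everywhere, then $\mu$ and $\nu$ are equivalent and, with convergence in probability,*
$$\frac{d\nu}{d\mu}(X)=\lim_{n\to\infty}|\det T_{[n]}|\prod_{i=1}^n\frac{q_i(Y_i)}{p_i(Z_i)} .\tag{2}$$

Error-free classification from one curve is therefore possible exactly in cases (a) and (b), and in case (c) when $\mu(D)=0$.

When the mixing functions coincide, the $V_i$ are constants and (1) is Kakutani's series. When all sources are normal, the theorem is a form of the Feldman–Hájek criterion for nondegenerate laws. For triangular $T$, the series (1) is that of Kabanov et al. (1977). In general its terms are not distances between conditional laws along a filtration, and the products in (2) are not the likelihood ratios of finitely many scores.

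## 4. Kakutani's theorem without a filtration

This section concerns sequences, and its densities $p_i,q_i$ are arbitrary. Let $Z$ have law $P=\bigotimes p_i$, and put $Q=\bigotimes q_i$. Let $M$ be Hilbert–Schmidt with zero diagonal, and let $T=I+M$ be invertible on $\ell^2$. Suppose that each series $V_i=v_i+\sum_kM_{ik}Z_k$, with $v_i$ constant, converges almost surely. Set
$$Y=Z+V,\qquad R_i=q_i(Y_i)/p_i(Z_i),\qquad\rho_S=\prod_{i\in S}R_i .$$

**Theorem 4.1** *In this setting, the following are equivalent:*

*(i) the series (1) converges almost surely;*

*(ii) $\rho_{S_n}\to1$ in probability for every remote sequence.*

*If they hold, then $|\det T_{[n]}|\rho_{[n]}$ converges in probability to a limit $\Lambda$. This limit is almost surely positive on the event that all $R_i$ are positive, and $E[\Lambda;Y\in B]\le Q(B)$ for every Borel set $B$.*

For finite $S$ with $\det T_S\ne0$, define the *hybrid law* $P_S$ as follows. The sequence $Z_{S^c}$ keeps its law and, given this sequence, $Z_S$ has density $|\det T_S|\prod_{i\in S}q_i(Y_i)$. Under $P_S$, the vector $Y_S$ has law $\bigotimes_Sq_i$ and is independent of $Z_{S^c}$. The absolutely continuous part of $P_S$ has $P$-density $|\det T_S|\rho_S$. Hence
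$$E\rho_S\le|\det T_S|^{-1}.\tag{3}$$
Averaging (3) over all subsets of $S$ bounds $E\prod_{i\in S}\frac12(1+R_i)$. This bound takes the place of the martingale property.

Two lemmas complete the argument. They involve the subadditive function
$$|u|_S=\Big\{\sum_{i\in S}d^2(q_i,q_i^{u_i})\Big\}^{1/2}.$$
The first adapts the inequalities of Etemadi (1985) and Hoffmann-Jørgensen (1974). Throughout, $Z'$ denotes an independent copy of $Z$.

**Lemma 4.2** *Let $Z$ have any product law, let $e_k\in\mathbb R^S$ be any vectors, and put $\xi_k=(Z_k-Z_k')e_k$. Suppose that $P(|\sum_{k\le n}\xi_k|_S>\varepsilon)\le\varepsilon\le1/24$ for all $n$.*

*(a) $\sum_kP(|\xi_k|_S>6\varepsilon)\le4\varepsilon$.*

*(b) Let $I_k$ be Borel sets such that $\sum_kP(Z_k\notin I_k)\le1/2$ and $|(z-z')e_k|_S\le\tau$ for $z,z'\in I_k$. Conditionally on $Z_k,Z_k'\in I_k$ for all $k$, the expectation of $\sup_n|\sum_{k\le n}\xi_k|_S^2$ is at most $C(\varepsilon+\tau)^2$, where $C$ is universal.*

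**Lemma 4.3** *Let $S=S_n$ be remote, and let $P^*=P_n^*$ be products of densities $p_i^*$, with $p_i^*=p_i$ for $i\notin S$. If $\sum_{i\in S}d^2(p_i^*,q_i^{V_i})\to0$ in $P^*$-probability, then $d(P^*,P_S)\to0$.*

## 5. Existence of a matching

We return to the setting of Section 2 and assume Condition 2.2.

**Theorem 5.1** *If all densities are positive almost everywhere and $\mu,\nu$ are equivalent, then a matching exists. Moreover, $U=T^{-1}$ for every matching.*

For a density $p$ and $z=(s,t)\in\mathbb R^2$, consider the squared ambiguity function and its integrals
$$w_p(z)=\Big|\int e^{\mathrm isx}\sqrt{p(x+t)p(x-t)}\,dx\Big|^2,\qquad L_\sigma(p)=\frac\sigma\pi\int w_p^\sigma\,dz .$$
We have $w_p\le1$, and $w_p/\pi$ is a probability density by Plancherel's theorem. The standard normal density gives $w_p(z)=e^{-|z|^2}$. In this normalisation, the theorem of Lieb (1990) states that, for $\sigma>1$,
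$$L_\sigma(p)\le1,\quad\text{with equality only if $p$ is normal.}\tag{4}$$
Write $w_i=w_{p_i}$, and let $z_i=(s_i,t_i)$ be independent with densities $w_i/\pi$. The proof of Theorem 5.1 has four ingredients.

**Lemma 5.2** *After each non-normal source is multiplied by one of finitely many positive constants, there are $\kappa>1$ and $R_0,r_0,c>0$ with the following properties.*

*(a) For non-normal $i$, both $E[s_i^2;|z_i|\le R_0]$ and $E[t_i^2;|z_i|\le R_0]$ are at least $\kappa/2$, and $w_i(z)\le e^{-\kappa|z|^2}$ for $|z|\le r_0$.*

*(b) For all $i$ and $z$, $w_i(z)\le e^{-c\min(1,|z|^2)}$.*

*(c) For each $\sigma_0>1$, the supremum of $L_\sigma(p_i)$ over $\sigma\ge\sigma_0$ and non-normal $i$ is less than one.*

Such a rescaling does not affect the existence of a matching, and we adopt it while constructing one. For finite $S$, put
$$\Pi(S)=\pi^{-|S|}\int_{\mathbb R^S\times\mathbb R^S}\prod_{i\ge1}w_i\Big(\sum_{j\in S}s_jT_{ji},\ \sum_{j\in S}t_jU_{ij}\Big)\,ds\,dt .\tag{5}$$

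**Lemma 5.3** *Under the hypotheses of Theorem 5.1, $\Pi(S)>0$ for every finite $S$, and $\Pi(S_n)\to1$ for every remote sequence.*

The proof identifies $\Pi(S)$ with a purity, the standard measure of closeness to a product state in quantum information (see Harrow and Montanaro, 2013). Cuesta (2019) uses ambiguity functions to prove a stable Darmois–Skitovich theorem for two quantum systems.

Let $r_j$ be the $j$th row of $T$ and $u_j$ the $j$th column of $U$. Both lie in $\ell^2$, by Lemma 5.2(b) and $\Pi(\{j\})>0$. Lemma A.1 gives $\langle r_j,u_l\rangle=\delta_{jl}$. Rescale $W_j$ so that $\|r_j\|=\|u_j\|$.

Let $\mathscr N\subseteq\ell^2$ be the closed span of the normal coordinates. Among $\mathscr N$ and the non-normal coordinate axes, let $\mathscr L_j$ be a subspace nearest to $r_j$. Define
$$\theta_j^2=\|r_j-u_j\|^2+\operatorname{dist}(r_j,\mathscr L_j)^2 .$$

**Lemma 5.4** *Under the hypotheses of Theorem 5.1, $\theta_j\to0$.*

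**Lemma 5.5** *Let $S$ be finite, and let $F,G$ be matrices indexed by $S\times S^c$ with $\eta^2=\|F\|^2+\|G\|^2\le1$. Put $s=(s_i)_{i\in S}$ and $t=(t_i)_{i\in S}$. Then*
$$|\det(I+FG^{\mathsf T})|\;E\prod_{k\notin S}w_k\big((F^{\mathsf T}s)_k,(G^{\mathsf T}t)_k\big)\le1-\tfrac12\|F-G\|^2-\tfrac{\kappa-1}2\sum{}^{*}F_{ik}^2+C\eta^4 .$$
*Here $\sum^*$ runs over pairs with at least one non-normal index, and $C$ depends only on the constants of Lemma 5.2.*

## 6. Heavy tails and rough densities

Say that a density $p$ has *tail index* $\alpha\in(0,2)$ if $\int_{|x|>t}p\asymp t^{-\alpha}$ for $t\ge1$, and tail index 2 if its variance is finite. Say that it has *smoothness index* $\beta\in(0,2]$ if $d^2(p,p^v)\asymp\min(1,|v|^\beta)$. The Cauchy density has $(\alpha,\beta)=(1,2)$. The density proportional to $(1+1_{|x|<1})e^{-|x|}$ has $(\alpha,\beta)=(2,1)$.

**Corollary 6.1** *Suppose that $m=m'$ and that, before matching, all sources of both models have the same symmetric, positive, non-normal density $p$. Let $p$ have indices $\alpha$ and $\beta$, and exclude the case $\alpha=\beta<2$. Then $\mu$ and $\nu$ are equivalent if and only if some matching satisfies $\sum_id^2(p,q_i)<\infty$ and*
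$$\sum_i\Big(\sum_k|M_{ik}|^\alpha\Big)^{\beta/\alpha}<\infty\ \text{ when }\beta\le\alpha,\qquad\sum_k\Big(\sum_i|M_{ik}|^\beta\Big)^{\alpha/\beta}<\infty\ \text{ when }\alpha<\beta .$$
*Otherwise they are singular.*

Rough densities restrict the rows of $M$, because a small perturbation of such a source is easy to detect. Heavy tails restrict the columns, because one large source disturbs all the others.

For illustration, let $\gamma>1$, and suppose that $|M_{ik}|\asymp i^{-\gamma}$ for $k\ne i$ with $i/2\le k\le2i$, the other entries being zero. The displayed condition then reads
$$\gamma>1/\alpha+1/\beta .$$
Every $\gamma>1$ gives a Hilbert–Schmidt matrix, but the two densities above require $\gamma>3/2$.

## 7. Concluding remarks

Under Condition 2.2, the classical likelihood ratio extends to infinitely many mixed sources whenever the densities are positive and the laws are not singular. The theorem concerns population laws and does not provide an estimator.

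Some separation from normality is needed for part (a). If positive non-normal densities approach the normal one with summable squared Hellinger distances, then $\mu$ is equivalent to a Gaussian law, whose sources can be rotated freely. We have not treated sources that approach normality more slowly, or sources without densities. Theorem 4.1 itself needs neither separation nor compactness.

## A. Appendix

Constants $c,C>0$ may change from line to line. Total variation distance lies between $d^2/2$ and $d$. For two product laws whose factors have squared distances summing to $x$,
$$2(1-e^{-x/2})\le d^2\le x.\tag{6}$$
Kakutani's theorem says that products with equivalent factors are equivalent if $x<\infty$ and singular otherwise. In the first case, the square roots of the partial density ratios converge in $L^2$.

The Carleman determinant $\det_2(I+A)$ is continuous in the Hilbert–Schmidt norm, is nonzero when $I+A$ is invertible, and equals $e^{-\operatorname{tr}A}\det(I+A)$ for finite matrices (Simon, 2005, Chapter 9). Since $M$ has zero diagonal,
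$$\det T_{S_n}\to1\ \text{ for remote }S_n,\qquad\det T_{[n]}\to\det{}_2T\ne0 .\tag{7}$$

Finally, let $\zeta_i\ge0$ be random variables and $c_i\ge0$ constants. Then
$$\sum\zeta_i<\infty\text{ a.s. and }\inf_iP(\zeta_i\ge c_i)>0\quad\Longrightarrow\quad\sum c_i<\infty .\tag{8}$$
To see this, integrate $\sum\zeta_i$ over an event of probability close to one on which it is bounded.

**Lemma A.1** *(a) Under Condition 2.2, $\sum\|a_i\|^2<\infty$, and $T$ is invertible on $\ell^2$ for every matching.*

*(b) If all densities are positive almost everywhere, then $\mu$ and $\nu$ are equivalent or singular. In the first case, $TU=UT=I$ entrywise.*

**Proof:** (a) The symmetric series $\sum(Z_i-Z_i')a_i$ converges almost surely. In a Hilbert space, this forces $\sum(Z_i-Z_i')^2\|a_i\|^2<\infty$ almost surely. Compactness gives $P(|Z_i-Z'_i|>c)\ge1/2$ for some $c$, so (8) applies.

If $Tz=0$ with $z\in\ell^2$, then $\sum z_ia_i$ is orthogonal to all $h_j$ and so vanishes. Undoing the rotation and applying the $g_i$ gives $z=0$. The Fredholm alternative then gives invertibility.

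(b) We use the standard argument from quasi-invariance and ergodicity (compare Okazaki, 1985). Suppose that $\mu\wedge\nu\ne0$. Being dominated by $\mu$, this measure varies continuously in total variation under translation along $a_i$. Hence $\nu$ and its translate by $ta_i$ are not singular for small $t$. Both are products in the coordinates $y_j$, so Kakutani's theorem makes them equivalent. By iteration, this holds for every translation in the span of the $a_i$.

The set $\{d\nu/d(\mu+\nu)>0\}$ is therefore invariant under these translations, up to $\mu$-null sets. By Fubini's theorem it is, up to a null set, a tail event for $(x_i)$. It has positive $\mu$-measure, hence measure one. Thus $\mu\ll\nu$, and the reverse relation follows by symmetry.

Now $\mu$ is quasi-invariant along $b_j$. So there is an $f$ such that both $f$ and $f+b_j$ have the expansion $m+\sum x_i(\cdot)a_i$. Subtraction gives $b_j=\sum_iU_{ij}a_i$, whence $TU=I$. Symmetrically, $UT=I$. $\square$

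**Proof of Lemma 4.2:** Write $\Sigma_n=\sum_{k\le n}\xi_k$. Splitting at the first $k$ with $|\Sigma_k|_S>3\varepsilon$ gives
$$P\big(\max_{k\le n}|\Sigma_k|_S>3\varepsilon\big)\le P(|\Sigma_n|_S>\varepsilon)+\max_{k\le n}P(|\Sigma_n-\Sigma_k|_S>2\varepsilon)\le3\varepsilon .$$
Hence $\sup_{k,l}|\Sigma_l-\Sigma_k|_S>6\varepsilon$ has probability at most $3\varepsilon$. By independence, the sum in (a) is at most $-\log(1-3\varepsilon)\le4\varepsilon$.

After the conditioning in (b), the $\xi_k$ remain independent and satisfy $|\xi_k|_S\le\tau$. The last probability is now at most $12\varepsilon\le1/2$. Let $n_0=0$, and let $n_{l+1}$ be the first $n>n_l$ with $|\Sigma_n-\Sigma_{n_l}|_S>6\varepsilon$. The number $N$ of finite times among $n_1,n_2,\dots$ satisfies $P(N\ge l)\le2^{-l}$. Since $\sup_n|\Sigma_n|_S\le(N+1)(6\varepsilon+\tau)$, part (b) follows. $\square$

We will choose the sets $I_k$ as follows. Suppose that $\sum_kP(|\xi_k|_S>\tau/2)\le\delta$. By Fubini's theorem, there are points $z_k^0$ such that the sets
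$$I_k=\{z:|(z-z_k^0)e_k|_S\le\tau/2\}\quad\text{satisfy}\quad\sum_kP(Z_k\notin I_k)\le\delta .\tag{9}$$

**Proof of Lemma 4.3:** Put $\Phi(Z)^2=\sum_{i\in S}d^2(p_i^*,q_i^{V_i})$, and choose $\varepsilon=\varepsilon_n\to0$ with $P^*(\Phi>\varepsilon/2)\le\varepsilon/2$. The triangle inequality gives
$$|\Phi(z)-\Phi(z')|\le|V(z)-V(z')|_S\le\Phi(z)+\Phi(z').\tag{10}$$
Resample any initial segment of $Z$ and use the upper bound. This verifies the hypothesis of Lemma 4.2 with $e_k=(M_{ik})_{i\in S}$.

Choose $I_k$ by (9), with $\tau=12\varepsilon$ and $\delta=4\varepsilon$. Let $\tilde P=\bigotimes\tilde p_k$ be $P^*$ conditioned on $Z_k\in I_k$ for all $k$. Then $\sum_kd^2(p_k^*,\tilde p_k)\le8\varepsilon$, and Lemma 4.2(b) gives $\tilde E|V(Z)-V(Z')|_S^2\le C\varepsilon^2$. The event $\{\Phi(Z')\le\varepsilon\}$ is independent of $Z$ and has probability at least $1/2$ for large $n$. The lower bound in (10) therefore yields $\tilde E\Phi^2\le C\varepsilon^2$. Consequently,
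$$\Delta:=\sum_{i\in S}\tilde E\,d^2(\tilde p_i,q_i^{V_i})\to0 .$$

Let $\tilde R_i=q_i(Y_i)/\tilde p_i(Z_i)$ and $\zeta_i=\tilde R_i^{1/2}-1$. Since $V_i$ is independent of $Z_i$,
$$\sum_{i\in S}\tilde E\zeta_i=-\Delta/2,\qquad\sum_{i\in S}\tilde E\zeta_i^2\le\Delta .$$
Set $J=\sum_{i\in S}\log\{(1+\tilde R_i)/2\}$. The inequality $\log(1+\zeta+\zeta^2/2)\ge\zeta-C\zeta^2$, valid for $\zeta\ge-1$, gives $\tilde EJ\ge-C\Delta$.

On the other hand, $e^J$ is the average of $\prod_{i\in A}\tilde R_i$ over all $A\subseteq S$. By (3), applied to $\tilde P$, and by (7), we have $\tilde Ee^J\le1+o(1)$. Thus $\tilde E(e^J-1-J)\to0$, and $J\to0$ in probability.

Because $\sum\zeta_i^2\to0$ in probability, it follows that $\log\prod_S\tilde R_i=2J+o_{\tilde P}(1)\to0$. So the distance between $\tilde P$ and its hybrid law tends to zero. These two laws are within $4\varepsilon$ in total variation of $P^*$ and $P_S$ respectively. $\square$

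**Proof of Theorem 4.1:** By (7), statement (ii) says that $d(P,P_S)\to0$ along every remote sequence. Statement (i) says that the part of (1) indexed by $S$ tends to zero in probability along every remote sequence. Lemma 4.3 with $P^*=P$ therefore shows that (i) implies (ii).

Assume (ii), and let $S=S_n$ be remote. Then $\max_{A\subseteq S}d(P,P_A)\to0$.

*Step 1: cross-talk across a cut.* Fix $A\subseteq S$. Under $P$ and given $Z_{A^c}$, the law of $Y_A$ is a fixed law translated by $(\sum_{k\notin A}M_{ik}Z_k)_{i\in A}$. Its squared distance from $\bigotimes_Aq_i$ has expectation $d^2(P,P_A)$.

Put $\xi_k=(Z_k-Z_k')(M_{ik})_{i\in S}$, and resample the coordinates in $[l]\setminus A$. The triangle inequality and (6) give $\varepsilon=\varepsilon_n\to0$ such that
$$P\Big(\Big|\sum_{k\le l,\ k\notin A}\xi_k\Big|_A>\varepsilon\Big)\le\varepsilon\qquad\text{for all $l$ and all }A\subseteq S .$$
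By Lemma 4.2(a), $\sum_{k\notin A}P(|\xi_k|_A>6\varepsilon)\le4\varepsilon$.

*Step 2: removing the cut.* We decouple with a random subset, as in Kwapień and Woyczyński (1992). Let $A$ be uniform among the subsets of $S$. Since $M_{kk}=0$, the event $\{k\notin A,\ |\xi_k|_A^2\ge|\xi_k|_S^2/2\}$ has probability at least $1/4$ given $\xi_k$. Hence $\sum_kP(|\xi_k|_S>9\varepsilon)\le16\varepsilon$.

Choose $I_k$ by (9), and let $\tilde E$ denote expectation given $Z_k,Z_k'\in I_k$ for all $k$. Write $\Xi(A)=\sum_{k\notin A}\xi_k$. Lemma 4.2(b) gives $\tilde E|\Xi(A)|_A^2\le C\varepsilon^2$ for every $A\subseteq S$.

For $i\in A$, put $A'=(S\setminus A)\cup\{i\}$. Then
$$V_i(Z)-V_i(Z')=\Xi_i(A)+\Xi_i(A')-\Xi_i(S).$$
Given $i\in A$, both $A$ and $A'$ are uniform among the subsets containing $i$. Apply the triangle inequality for each $i$, average over $A$, and sum over $i$. This gives $\tilde E|V(Z)-V(Z')|_S^2\le C\varepsilon^2$. The conditioning event has probability tending to one. By Fubini's theorem, there are therefore constant vectors $\gamma=\gamma^{(n)}\in\mathbb R^S$ such that
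$$|V-\gamma|_S\to0\quad\text{in $P$-probability}.\tag{11}$$

*Step 3: comparing the densities.* Put $\delta_i=d(p_i,q_i^{\gamma_i})$. In view of (11), it remains to show that $\sum_S\delta_i^2\to0$. We have $Ed^2(p_i,q_i^{V_i})=d^2(P,P_{\{i\}})$, so (11) gives $\max_S\delta_i\to0$. If the claim fails, we may thus pass to a subsequence and shrink $S$ so that $\sum_S\delta_i^2\to\eta^2$ with $0<\eta\le1/10$.

Choose $\varepsilon\to0$ such that $B=\{z:|V(z)-\gamma|_S\le\varepsilon\}$ has probability at least $1-\varepsilon$. Let $u$ be any constant vector supported on $S$ with $|u|_S\le\varepsilon$. By (6), the distance between $P$ and its translate by $u$ is at most $\varepsilon+2(\sum_S\delta_i^2)^{1/2}$, which is less than $1/2$ for large $n$. Hence $B$ meets $B-u$. Evaluating $V$ at two points of $B$ that differ by $u$ gives $|Mu|_S\le2\varepsilon$.

Define $Z_i^*=Y_i-\gamma_i$ for $i\in S$, and $Z^*_i=Z_i$ otherwise. On $B$, the previous bound applies to $u=Z^*-Z$, so $|V(Z^*)-\gamma|_S\le3\varepsilon$. Under $P_S$, the sequence $Z^*$ has the product law $P^*$ with $p_i^*=q_i^{\gamma_i}$ on $S$. Since $P_S(B)\to1$, we obtain $|V-\gamma|_S\to0$ in $P^*$-probability.

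This is the hypothesis of Lemma 4.3. Thus $d(P^*,P_S)\to0$, and so $d(P^*,P)\to0$. By (6), this contradicts $\eta>0$, and (i) is proved.

*Step 4: the limit.* The variables $\rho_{[N]}$ are tight by (3) and (7). By (ii),
$$\rho_{[n]}-\rho_{[N]}=\rho_{[N]}(\rho_{[n]\setminus[N]}-1)\to0$$
in probability as $n>N\to\infty$. So $\Lambda$ exists. The event that all $R_i$ are positive and $\Lambda=0$ has probability at most $\sup_nP(\rho_{[n]\setminus[N]}<1/2)$ for every $N$. It is therefore null.

If $B$ depends on finitely many coordinates, then for large $n$,
$$E\big[|\det T_{[n]}|\rho_{[n]};Y\in B\big]\le P_{[n]}(Y\in B)=Q(B).$$
Fatou's lemma and a monotone class argument finish the proof. $\square$

**Proof of Lemma 5.2:** Let $\psi=\sqrt p$. A change of variables gives $w_p(s,t)=2\int e^{2\mathrm isu}k(u,t)\,du$, where
$$k(u,t)=\int\psi(x+u+t)\psi(x+u-t)\psi(x-u+t)\psi(x-u-t)\,dx$$
is symmetric in its arguments. The function $w_p$ is even in each variable. Fourier inversion gives the classical self-transform identity: if $(s,t)$ has density $w_p/\pi$, then
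$$E\cos(2su+2tv)=w_p(v,u).\tag{12}$$

Setting $u=0$ and then $v=0$ shows that $2Et^2$ is the variance of $p$ and that $2Es^2$ is its Fisher information $4\int\psi'^2$. Either may be infinite. By the Heisenberg inequality and its equality case, their product exceeds one unless $p$ is normal. For $p\in\mathscr K$, a rescaling therefore makes both exceed one, and this remains true after truncation to a large disc.

The map $p\mapsto w_p$ is continuous from $L^1$ to $L^1$, by Plancherel's theorem. The truncated inequalities thus persist in a neighbourhood of $p$. A finite cover of $\mathscr K$ gives the moment bounds in (a), with some $\kappa'>1$. By (12) and evenness, for $u^2+v^2\le r_0^2$,
$$1-w_i(v,u)\ge E[1-\cos(2s_iu+2t_iv);|z_i|\le R_0]\ge(1-CR_0^2r_0^2)\,\kappa'(u^2+v^2).$$
Taking $1<\kappa<\kappa'$ and $r_0$ small proves (a).

By (12), the $w_i$ are characteristic functions of a relatively compact family of densities. They are therefore uniformly bounded away from one on $\{|z|\ge r_0\}$, which proves (b).

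For non-normal $i$, parts (a) and (b) give $L_\sigma(p_i)\le\kappa^{-1}+\sigma e^{-c(\sigma-1)}$. This proves (c) for large $\sigma$. For $\sigma$ in a compact interval, use (4), continuity and compactness. $\square$

**Proof of Lemma 5.3:** Work in the coordinates $y=(u,\omega)$, where $u=y_S$. Let $\nu_0$ be the law of $\omega$ under $\nu$, and let $\Psi^2$ be the density of $\mu$ with respect to $du\otimes\nu_0$, with $\Psi\ge0$. Define
$$k(u,u')=\int\Psi(u,\omega)\Psi(u',\omega)\,d\nu_0(\omega).$$
The squared singular values of the kernel $\Psi$ sum to one, and $\iint k^2\in(0,1]$ is the sum of their squares.

Given $\varepsilon>0$, the function $(d\mu/d\nu)^{1/2}$ is within $\varepsilon$ in $L^2(\nu)$ of a unit vector depending only on $y_1,\dots,y_N$, for some $N$. If $\min S>N$, then $\Psi$ is within $\varepsilon$ of a rank-one kernel of unit norm. Hence $\iint k^2\ge(1-\varepsilon)^4$.

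It remains to show that $\iint k^2=\Pi(S)$. Let $\mu_t$ be the translate of $\mu$ by $\sum_St_jb_j$. It is equivalent to $\mu$, and
$$\int e^{\mathrm is\cdot u}k(u+t,u-t)\,du=\int e^{\mathrm is\cdot y_S}\sqrt{d\mu_t\,d\mu_{-t}} .$$
In the coordinates $x_i$, the laws $\mu_{\pm t}$ are products of the $p_i$ translated by $\pm\sum_St_jU_{ij}$. Moreover, $s\cdot y_S$ equals a constant plus $\sum_ix_i\sum_Ss_jT_{ji}$, $\mu$-almost everywhere. By the $L^2$ convergence in Kakutani's theorem, the squared modulus of the right side is the integrand in (5). Plancherel's theorem gives the claim. $\square$

**Proof of Lemma 5.4:** Drop the index $j$, and take all limits as $j\to\infty$. For non-normal $i$, let $\alpha_i,\beta_i$ be the coordinates of $r,u$. Let $\alpha_0,\beta_0$ be the norms of their projections on $\mathscr N$. The normal factors in (5) combine into the factor of a single normal source, indexed by $0$, with these coefficients.

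Put $A=\sum|\alpha_i\beta_i|\ge\langle r,u\rangle=1$ and $\tau_i=|\alpha_i\beta_i|/A$. Hölder's inequality with exponents $1/\tau_i$ gives
$$\Pi(\{j\})\le A^{-1}\prod_{\tau_i>0}L_{1/\tau_i}(p_i)^{\tau_i}.$$
The left side tends to one, so $A\to1$. By Lemma 5.2(c), for each $\delta>0$ the non-normal indices with $\tau_i\le1-\delta$ have total weight tending to zero. Hence an index $l$ of largest weight satisfies $|\alpha_l\beta_l|\to1$.

Put $a^2=\sum_{i\ne l}\alpha_i^2/\alpha_l^2$ and $b^2=\sum_{i\ne l}\beta_i^2/\beta_l^2$. A change of variables and Lemma 5.2(b) give
$$\Pi(\{j\})\le|\alpha_l\beta_l|^{-1}E\exp\{-c\min(1,a^2s_l^2+b^2t_l^2)\}.$$
By Lemma 5.2(a), each of $|s_l|$ and $|t_l|$ exceeds a fixed positive number with probability bounded below. The same is true for a normal source. Thus $a,b\to0$.

It follows that $\|r\|^2=\|r\|\|u\|\to1$ and $\operatorname{dist}(r,\mathscr L)\to0$. Finally, $\|r-u\|^2=2\|r\|^2-2\to0$. $\square$

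**Proof of Lemma 5.5:** Put $\kappa_i=1$ for normal $i$ and $\kappa_i=\kappa$ otherwise. Let
$$\Omega=\Big\|\sum_{i\in S}\xi_i\Big\|^2,\qquad\xi_i=\big(\sqrt{\kappa_k}F_{ik}s_i,\ \sqrt{\kappa_k}G_{ik}t_i\big)_{k\notin S}.$$
By Lemma 5.2, the product of the $w_k$ is at most $e^{-\min(c,\Omega)}$. For a large fixed $\lambda$, this is at most $1-(1-e^{-\lambda\Omega})/\lambda$.

Define $\tilde\Omega$ by replacing $\xi_i$ with zero whenever $i$ is non-normal and $|z_i|>R_0$. The characteristic function of $\xi_i$ is nonnegative by (12), and this replacement can only increase it. Since $e^{-\lambda\|x\|^2}$ is a Gaussian mixture of characters, independence gives $Ee^{-\lambda\Omega}\le Ee^{-\lambda\tilde\Omega}$.

The expectation in the lemma is therefore at most $1-E\tilde\Omega+\lambda E\tilde\Omega^2/2$. Independence and symmetry give
$$E\tilde\Omega\ge\tfrac12\sum_{i,k}\kappa_i\kappa_k(F_{ik}^2+G_{ik}^2),\qquad E\tilde\Omega^2\le C\eta^4 .$$
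Multiplying by $|\det(I+FG^{\mathsf T})|=1+\sum F_{ik}G_{ik}+O(\eta^4)$ proves the claim. $\square$

**Proof of Theorem 5.1:** Let $\eta$ be small, and let $A$ be any set with $\sum_A\theta_j^2\le2\eta^2$. Let $\mathsf R$ and $\mathsf U$ have rows $r_j$ and $u_j$, for $j\in A$. Let $\bar{\mathsf R}$ have as rows the projections of $r_j$ on $\mathscr L_j$.

The identity $\mathsf R\mathsf R^{\mathsf T}=I+\mathsf R(\mathsf R-\mathsf U)^{\mathsf T}$, applied first to finite sets of rows, shows that $\mathsf R$ has operator norm at most $1+O(\eta)$. Hence $\|\bar{\mathsf R}\bar{\mathsf R}^{\mathsf T}-I\|=O(\eta)$. Any two of the $\mathscr L_j$ are equal or orthogonal. The rows $o_j$ of $(\bar{\mathsf R}\bar{\mathsf R}^{\mathsf T})^{-1/2}\bar{\mathsf R}$ are therefore orthonormal and satisfy
$$o_j\in\mathscr L_j,\qquad\sum_{j\in A}\big(\|r_j-o_j\|^2+\|u_j-o_j\|^2\big)=O(\eta^2).\tag{13}$$

Suppose that $\sum\theta_j^2=\infty$. By Lemma 5.4, there is a remote sequence of sets $A$ with $\eta^2\le\sum_A\theta_j^2\le2\eta^2$. The integral (5) is unchanged by rotations of $\mathscr N$. For each such $A$, after a rotation, sign changes and a change of labels, we may thus take $o_j$ to be the $j$th coordinate vector.

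For $S\subseteq A$, put $F=\mathsf R_S^{-1}\mathsf R_{S,S^c}$ and $G=\mathsf U_S^{-1}\mathsf U_{S,S^c}$. Then $\mathsf R_S(I+FG^{\mathsf T})\mathsf U_S^{\mathsf T}=I$. Changing variables to $\mathsf R_S^{\mathsf T}s$ and $\mathsf U_S^{\mathsf T}t$ shows that $\Pi(S)$ is the left side in Lemma 5.5. By (13), $F$ and $G$ have norm $O(\eta)$ and differ from $\mathsf R_{S,S^c}$ and $\mathsf U_{S,S^c}$ by $O(\eta^2)$.

Average over $S\subseteq A$. Each pair $(j,k)$ with $j\in A$ and $k\ne j$ lies in $S\times S^c$ with probability at least $1/4$. Thus
$$\max_{S\subseteq A}\{1-\Pi(S)\}\ge c\sum_{j\in A}\Big\{\sum_{k\ne j}(\mathsf R_{jk}-\mathsf U_{jk})^2+\operatorname{dist}(r_j,\mathscr L_j)^2\Big\}-C\eta^3 .$$
The equality $\|r_j\|=\|u_j\|$ gives $|\mathsf R_{jj}^2-\mathsf U_{jj}^2|\le\sum_{k\ne j}(\mathsf R_{jk}^2+\mathsf U_{jk}^2)$. So the omitted terms $(\mathsf R_{jj}-\mathsf U_{jj})^2$ sum to $O(\eta^4)$. The right side is therefore at least $c\eta^2-C\eta^3$, which contradicts Lemma 5.3 for small fixed $\eta$.

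Hence $\sum\theta_j^2<\infty$, and (13) applies to $A=\{j>N\}$ for large $N$. In particular, $T$ and $U$ are bounded, and they are mutually inverse by Lemma A.1. The operator with $N$ zero rows followed by the rows $o_j$ is a compact perturbation of $T$, so it has index zero. The orthogonal complement of the $o_j$ therefore has dimension $N$.

This complement is the sum of a subspace of $\mathscr N$ and some non-normal axes. We can thus add $o_1,\dots,o_N$ to obtain an orthonormal basis, made up of a basis of $\mathscr N$ and one unit vector on each non-normal axis. After the corresponding rotation, relabelling and sign changes, $T-I$ is Hilbert–Schmidt.

For large $n$, the matrix $T_{[n]}$ is invertible and $T_{ii}\ne0$ for $i>n$. A permutation of the first $n$ rows then makes every diagonal entry nonzero. Dividing each row by its diagonal entry gives a matching, since these entries tend to one.

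Finally, for any matching, $U$ has columns in $\ell^2$ and $TU=I$. Lemma A.1(a) gives $U=T^{-1}$. $\square$

**Proof of Theorem 3.1:** (c) By Lemma A.1(a), Theorem 4.1 applies. It gives $\Lambda\,d\mu\le d\nu$, with $\Lambda>0$ almost everywhere on $D$. Since $\nu(D)=1$, the claim follows.

(a) and (b). Suppose that $\mu$ and $\nu$ are not singular. We show that a matching exists and that $K<\infty$ almost surely for every matching.

First replace each source of both models, independently, by a standard normal variable with probability $\varepsilon_i>0$, where $\sum\varepsilon_i$ is small. Only finitely many sources are replaced, so the series still converge. The new laws dominate the old ones, and all densities are now positive. Condition 2.2 persists, because $\mathscr K$ is at a positive distance from the normal densities. The matchings are unchanged, and the squared distances between old and new densities are summable. It therefore suffices to treat positive densities.

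By Lemma A.1(b), $\mu$ and $\nu$ are then equivalent, and Theorem 5.1 gives (a).

Fix any matching. The rotated normal coordinates $x_i$ are series in the original ones. These series converge on a set of full measure that is invariant under translation along each $b_j$, because $u_j\in\ell^2$. On that set, $x_i(f+tb_j)=x_i(f)+tU_{ij}$.

The operator $U=I-M+M^2T^{-1}$ differs from $I$ by a Hilbert–Schmidt operator with absolutely summable diagonal. So $\det U_S\to1$ along remote sequences. Integrating over $y_S$ gives
$$E_\nu[\rho_S^{-1}\mid y_{S^c}]=|\det U_S|^{-1}.\tag{14}$$
Let $\phi=d\mu/d\nu$ and $\phi_N=E_\nu[\phi\mid y_1,\dots,y_N]$, with $N=\min S-1$. By (3), (7) and (14), both $\int\rho_S\phi\,d\nu$ and $\int\rho_S^{-1}\phi_N\,d\nu$ are at most $1+o(1)$. Since $\phi_N\to\phi$ in $L^1(\nu)$,
$$\int(\rho_S+\rho_S^{-1}-2)\min(\phi,\phi_N)\,d\nu\to0 .$$
Hence $\rho_S\to1$ in $\mu$-probability, and Theorem 4.1 gives $K<\infty$ almost surely.

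(d) Equivalence follows from (c) and Lemma A.1(b). We already know that $\Lambda\,d\mu\le d\nu$, where $\Lambda$ is the limit in (2). Also,
$$\det T_{[n]}\det U_{[n]}=\det\big(I-T_{[n],[n]^c}U_{[n]^c,[n]}\big)\to1 .$$
Thus $|\det U_{[n]}|\rho_{[n]}^{-1}\to\Lambda^{-1}$ in $\nu$-probability. Under the measure $|\det U_{[n]}|\rho_{[n]}^{-1}d\nu$, the vector $x_{[n]}$ has law $\bigotimes_{i\le n}p_i$. As in Step 4 above, Fatou's lemma gives $\Lambda^{-1}d\nu\le d\mu$. The two inequalities prove (2). $\square$

**Proof of Corollary 6.1:** Fix a matching. Then $q_i$ is $p$ rescaled by some $\lambda_i>0$. By symmetry, $d(q_i^v,q_i^{-v})\le2d(p,q_i^v)$. Together with the definition of $\beta$, this gives
$$d^2(p,q_i^v)\asymp d^2(p,q_i)+\min(1,|v/\lambda_i|^\beta).$$
If $d(p,q_i)\to0$, then $\lambda_i\to1$. So $K<\infty$ exactly when $\sum d^2(p,q_i)<\infty$ and $\sum|V_i|^\beta<\infty$, where $V_i=\sum_kM_{ik}Z_k$. The remaining estimates are standard for random series (Kwapień and Woyczyński, 1992). If $\alpha=\beta=2$, the last series has finite expectation.

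Let $\beta<\alpha$. The characteristic function of $p$ satisfies $1-\hat p(s)\asymp|s|^\alpha$ near zero. Put $A_i=(\sum_k|M_{ik}|^\alpha)^{1/\alpha}$, which is finite because the series $V_i$ converges. Then $1-E\cos(sV_i)\le C|sA_i|^\alpha$ for all $s$, with a matching lower bound when $|sA_i|$ is small. Hence $E|V_i|^\beta\le CA_i^\beta$ and $P(|V_i|\ge cA_i)\ge c$. The first bound proves sufficiency. The second, with (8), proves necessity.

Let $\alpha<\beta$, and put $B_k=(\sum_i|M_{ik}|^\beta)^{1/\beta}$. If $\sum B_k^\alpha<\infty$, then $B_k|Z_k|>1$ for only finitely many $k$. By symmetry and $\beta\le2$,
$$E\sum_i\Big|\sum_kM_{ik}Z_k1_{B_k|Z_k|\le1}\Big|^\beta\le\sum_kB_k^\beta E\big[|Z_k|^\beta;B_k|Z_k|\le1\big]\le C\sum_kB_k^\alpha .$$
So $V\in\ell^\beta$ almost surely. Conversely, suppose that $V\in\ell^\beta$ almost surely. Lévy's inequality for the largest summand, applied to finitely many rows at a time, gives $\sup_kB_k|Z_k|<\infty$ almost surely. The Borel–Cantelli lemma then gives $\sum B_k^\alpha<\infty$. $\square$
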